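# COMMON MINIMIZERS FROM FORWARD-BACKWARD OPERATORS WITH FIXED STEP SIZES: THE OPTIMAL RESIDUAL RATE IS (log N)/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a fixed point algorithm can solve two or more composite convex minimization problems simultaneously in a Hilbert space, when it sees them only through their forward-backward operators with fixed step sizes. If a common minimizer exists, a multiscale inertial algorithm makes all fixed point residuals $O((\log N)/N)$ with $N$ evaluations. If the relaxed composition of the operators merely has a fixed point, a second algorithm makes its residual $O((\log N)^2/N^2)$, and the outputs converge strongly. Both rates, including the logarithms, are optimal among dimension-free guarantees for deterministic or randomized algorithms in this model. We also obtain the optimal complexity under a global error bound and treat an image restoration model with two blurring operators.

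**Keywords.** Common fixed points; Forward-backward operators; Image restoration; Inertial algorithms; Oracle complexity.

## 1. INTRODUCTION

Consider $m\ge2$ convex minimization problems on a real Hilbert space $H$,

$$\min_{x\in H}\ \varphi_i(x):=f_i(x)+g_i(x),\qquad i=1,\dots,m. \tag{1.1}$$

Here $f_i$ is convex with an $L_i$-Lipschitz gradient, and $g_i$ is proper, convex and lower semi-continuous. Fix $t\in(0,2)$ and step sizes $\mu_i>0$ with $\mu_iL_i\le t$. The minimizers of $\varphi_i$ form the fixed point set $F(T_i)$ of the forward-backward operator

$$T_i=\operatorname{prox}_{\mu_ig_i}(I-\mu_i\nabla f_i).$$

We write $\Omega=\bigcap_iF(T_i)$ for the set of common minimizers.

For one problem, acceleration needs nothing but this operator. FISTA, due to Beck and Teboulle [2], has the form $x_{n+1}=T_1(x_n+\theta_n(x_n-x_{n-1}))$ with $\theta_n\to1$, and its objective gap after $N$ steps is $O(N^{-2})$. Lee, Park and Ryu [3] obtained the same order for the fixed point residual.

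For two problems, Thongpaen, Inthakon, Kaewkhao and Suantai [1] proposed the iteration

$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\beta z_n+(1-\beta)T_1z_n,\\ x_{n+1}=\alpha y_n+(1-\alpha)T_2y_n,\end{cases} \tag{1.2}$$

where the relaxation parameters and step sizes may also depend on $n$. They proved weak convergence when $\Omega\ne\emptyset$ and $\sum\theta_n<\infty$, without a rate. Their experiments restore an image from two differently blurred copies and use $\theta_n=n/(n+1)$ up to the stopping index. This raises the question of how much acceleration two forward-backward operators actually permit.

The last two lines of (1.2) apply a special case of the *sweep*

$$\Phi=U_m\cdots U_1,\qquad U_i=(1-\gamma_i)I+\gamma_iT_i,\qquad \gamma_i\in(0,1].$$

With $\gamma=\sum_i\gamma_i$, we measure accuracy by $\|x-\Phi x\|$ and by

$$\operatorname{res}(x)=\Big(\sum_i\frac{\gamma_i}{\gamma}\|x-T_ix\|^2\Big)^{1/2}.$$

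The best earlier general bounds that we know use only the averagedness of these operators. Halpern's iteration gives $\|x-\Phi x\|=O(N^{-1})$ [4], which is optimal for an arbitrary nonexpansive mapping [5]. When $\Omega\neq\emptyset$, this yields $\operatorname{res}(x)=O(N^{-1/2})$. The same two exponents govern cyclic projections onto subspaces [6]. Sweeps have no variational characterization in general [7], so the argument for FISTA does not transfer. In fact, (1.2) can diverge when $\theta_n\to1$ (Proposition 4.1). Accelerated splitting methods such as [8, 9] use separate oracles for the components of the problem.

In this paper, a *fixed point algorithm with budget $N$* receives $x_0$, $t$ and the $\gamma_i$. It evaluates the operators $T_i$ at most $N$ times in total, at arbitrary points chosen adaptively and possibly at random, and returns a point. Any inertial, relaxation or anchoring rule is allowed, but **the step sizes $\mu_i$ are fixed**. Put

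$$\ell(s)=1+\sqrt t\,\log s,$$

and let $R$ be the distance from $x_0$ to the solution set. We prove the following dimension-free orders, each with a matching lower bound.

| Assumption | Quantity | From averagedness | Optimal order |
|---|---|---|---|
| $\Omega\ne\emptyset$ | $\operatorname{res}(x)$ | $R/\sqrt N$ | $R\,\ell(N)/N$ |
| $F(\Phi)\ne\emptyset$ | $\lVert x-\Phi x\rVert$ | $R/N$ | $R\,\ell(N)^2/N^2$ |
| $\operatorname{dist}(\cdot,\Omega)\le\varrho\operatorname{res}$ | budget for distance $\epsilon R$ | $\varrho^2\log(1/\epsilon)$ | $\varrho\,\ell(\varrho)\log(1/\epsilon)$ |

The constants are uniform in $t\in(0,1]$, so the logarithm is caused by the forward step. It is unavoidable even for one forward-backward operator and one projection onto an affine subspace. It disappears from the first row if gradients and proximity operators can be called separately (Remark 3.1).

We use several known devices. These are the multipliers of Zames and Falb [10] and Willems and Brockett [11], introduced into optimization in [12]; recursive regularization [13]; the hybrid proximal extragradient step [14]; and hidden rotations [15, 16]. Momentum on several time scales also appears in [17]. The main new ingredients are the combination of a multiscale inertial kernel with a weak coupling of the problems, and a holomorphic family of hard instances built from the complex logarithm.

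Section 2 collects the tools. Section 3 presents the algorithms and the lower bound. Section 4 gives applications, and Section 5 concludes.

## 2. PRELIMINARIES

Set $c=(2-t)/4\in(0,\frac12)$. The letter $K$ denotes positive constants that depend only on $m$, the $\gamma_i$ and a positive lower bound for $c$.

We work in $X=H^m$ with the inner product $\sum_i(\gamma_i/\gamma)\langle y_i,y_i'\rangle$. We identify $H$ isometrically with the diagonal of $X$ and write $P$ for the orthogonal projection onto it. Define

$$f(y)=\sum_i\frac{\gamma_i\mu_i}{\gamma}f_i(y_i),\qquad g(y)=\sum_i\frac{\gamma_i\mu_i}{\gamma}g_i(y_i),\qquad\varphi=f+g.$$

Then $\nabla f$ is $t$-Lipschitz, and $Ty:=(T_iy_i)_i=\operatorname{prox}_g(y-\nabla f(y))$. Put $A=I-T$, so that $\operatorname{res}(x)=\|Ax\|$ for $x\in H$.

**Lemma 2.1** (cf. [2, 18]).

(i) *Each of the sets $\{(y-\nabla f(y)/t,\nabla f(y)):y\in X\}$ and $\{(Ty,Ay-\nabla f(y)):y\in X\}$ lies in the graph of the subdifferential of a proper convex function.*

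(ii) *$\langle Ay-Ay',y-y'\rangle\ge(\frac12+c)\|Ay-Ay'\|^2$ for all $y,y'\in X$. In particular, $A$ is $2$-Lipschitz.*

(iii) *$\varphi(Ty)+2c\|Ay\|^2\le\varphi(p)+\langle Ay,y-p\rangle$ for all $y,p\in X$.*

*Proof.* The function $f^*-\|\cdot\|^2/(2t)$ is convex [18, Theorem 18.15]. Its conjugate serves for the first set in (i), and $g$ serves for the second.

Let $\xi=\nabla f(y)-\nabla f(y')$ and $s=Ay-Ay'$. Monotonicity of the two sets gives $\langle s,y-y'\rangle\ge\|\xi\|^2/t+\langle s-\xi,s\rangle\ge(1-t/4)\|s\|^2$, which is (ii).

For (iii), add the inequalities $g(Ty)\le g(p)+\langle Ay-\nabla f(y),Ty-p\rangle$ and $f(Ty)\le f(p)+\langle\nabla f(y),Ty-p\rangle+\frac t2\|Ay\|^2$. □

To describe the sweep, define $(\Lambda s)_i=\sum_{j<i}\gamma_js_j$ for $s\in X$. Then $\|\Lambda\|\le m$ and

$$\langle\Lambda s,s\rangle=\frac1{2\gamma}\Big(\Big\|\sum_i\gamma_is_i\Big\|^2-\sum_i\gamma_i^2\|s_i\|^2\Big)\ge-\frac12\|s\|^2.$$

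By Lemma 2.1(ii), the set-valued operator $A^{-1}+\Lambda$ is therefore $c$-strongly monotone.

For $x\in H$, one sweep computes the unique solution $\sigma(x)$ of the triangular system $s=A(x-\Lambda s)$. The operator $C:=(I-\Phi)/\gamma$ satisfies $Cx=P\sigma(x)$. Since $x\in(A^{-1}+\Lambda)\sigma(x)$, we have

$$\langle Cx-Cx',x-x'\rangle\ge c\|\sigma(x)-\sigma(x')\|^2. \tag{2.1}$$

Thus $C$ and $\sigma$ are $(1/c)$-Lipschitz. Moreover, $\|Ax\|\le(1+2m)\|\sigma(x)\|$ and $\sigma$ vanishes on $\Omega$, so

$$\operatorname{res}(x)^2\le K\|x-\Phi x\|\,\|x-p\|\qquad(p\in\Omega). \tag{2.2}$$

In particular, $F(\Phi)=\Omega$ whenever $\Omega\ne\emptyset$.

**Lemma 2.2** (cf. [10, 11]). *Let $M$ be a real square matrix with nonpositive off-diagonal entries and nonnegative row and column sums. If $\psi$ is proper and convex, $v_k\in\partial\psi(x_k)$ and $v\in\partial\psi(x)$, then $\sum_{k,j}M_{kj}\langle v_k-v,x_j-x\rangle\ge0$.*

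*Proof.* Put $d_k=\psi(x_k)-\psi(x)-\langle v,x_k-x\rangle\ge0$. Then $\langle v_k-v,x_k-x\rangle\ge d_k$ and $\langle v_k-v,x_k-x_j\rangle\ge d_k-d_j$. Multiply the first inequality by the $k$th row sum and the second by $-M_{kj}$ for $j\ne k$. Adding everything bounds the required sum below by $\sum_{k,j}M_{kj}d_j\ge0$. □

The next lemma is a form of recursive regularization [13] that carries an auxiliary variable.

**Lemma 2.3.** *Let $Y,Z$ be Hilbert spaces. Let $G:Y\to Y$ be $L$-Lipschitz and have a zero, and let $\psi:Y\to Z$ satisfy*

$$\langle Gx-Gx',x-x'\rangle\ge\|\psi(x)-\psi(x')\|^2\qquad(x,x'\in Y).$$

*Let $x^*$ be the zero nearest to $x_0$, and write*

$$R=\|x_0-x^*\|,\qquad\lambda_j=4^j,\qquad[x]=(x,\psi(x)),\qquad|(x,s)|_j^2=\|x\|^2/\lambda_j+\|s\|^2.$$

*Suppose that for every $0\le j\le k$ and $a\in Y$, a routine of cost at most $S2^j$ halves the $|\cdot|_j$-distance from any given pair to $[(I+\lambda_jG)^{-1}a]$. Then, starting from $[x_0]$ and at cost at most $10S2^k$, one can compute $x$ with*

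$$\|x-x^*\|+4^k\|Gx\|\le\eta_k.$$

*Here $\eta_k$ does not depend on the routines, $\eta_k\le K_LR$ with $K_L$ depending only on $L$, and $\eta_k\to0$.*

*Proof.* *Ascent.* Let $\omega_0=[x_0]$. For $j=1,\dots,k$, obtain $\omega_j$ from $\omega_{j-1}$ by two calls at level $j$ with $a=x_0$. Write $u_j=(I+\lambda_jG)^{-1}x_0$ and $R_j=2^j|[u_j]-[x^*]|_j$. Then

$$R_j^2\le\|u_j-x^*\|^2+\langle x_0-u_j,u_j-x^*\rangle\le R\|u_j-x^*\|\le R^2.$$

Also $R_j\to0$, because the resolvents of a maximal monotone operator converge strongly to the nearest zero as their parameter tends to infinity [18, Chapter 23]. The numbers $d_j=2^j|\omega_j-[x^*]|_j$ satisfy

$$d_0\le\sqrt{1+L}\,R,\qquad d_j\le\tfrac12d_{j-1}+\tfrac54R_j. \tag{2.3}$$

*Descent.* Put $(v_k,s_k)=\omega_k$ and $p_k=x^*$. For $j=k-1,\dots,0$, obtain $(v_j,s_j)$ from $(v_{j+1},s_{j+1})$ by $k-j+4$ calls at level $j$ with $a=v_{j+1}$, and let $p_j=(I+\lambda_jG)^{-1}v_{j+1}$. Define

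$$e_j=2^{-j}|(v_j,s_j)-[p_j]|_j,\qquad\rho_j=\|Gp_j\|+4e_j.$$

The Yosida approximation $G(I+\lambda G)^{-1}$ is $(1/\lambda)$-Lipschitz, and its norm at any point is at most that of $G$. Since $\|v_{j+1}-p_{j+1}\|\le4\lambda_je_{j+1}$, it follows that $\|Gp_j\|\le\rho_{j+1}$. Consequently,

$$\|v_{j+1}-p_j\|\le\lambda_j\rho_{j+1},\quad\|p_j-p_{j+1}\|\le2\lambda_j\rho_{j+1},\quad\|\psi(p_j)-\psi(p_{j+1})\|\le2^{j+1}\rho_{j+1}.$$

The initial distance at level $j$ is thus at most $4\cdot2^j\rho_{j+1}$. Hence $\rho_j\le(1+2^{j-k})\rho_{j+1}$, and so $\rho_j\le3\rho_k=12d_k/4^k$.

Now $\|Gv_0\|\le(1+L)\rho_0$, $\|v_j-v_{j+1}\|\le\lambda_j\rho_j$ and $\|v_k-x^*\|\le d_k$. Together with (2.3), these prove the estimate for $x=v_0$. The ascent costs at most $4S2^k$ and the descent at most $6S2^k$. □

## 3. MAIN RESULTS

### 3.1. An accelerated algorithm for common minimizers

Let $n=2^J$ with an integer $J\ge2$. Put $r_j=2^{-j}$ for $0\le j\le J$, and put $\nu_0=1-1/J$ and $\nu_j=r_j/J$ for $1\le j\le J$. Define

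$$q_l=\sum_{j=0}^J\nu_jr_j(1-r_j)^{l-1}\quad(l\ge1),\qquad W_k=\sum_{j=1}^{k-1}jq_{k-j},\qquad\kappa_J=\frac{4(1+64tJ^2)}c,$$

where $0^0=1$ and $q_l=0$ for $l\le0$. Summing geometric series gives

$$\sum_lq_l=1-\frac1{nJ},\qquad\sum_llq_l=2-\frac1J. \tag{3.1}$$

---

**Algorithm 1:** Multiscale inertial forward-backward algorithm.

**Initial step.** Choose $z_1,w,a\in X$, $\kappa\ge\kappa_J$ and $\varepsilon\in[0,c/n]$. Put

$$By=y-Ty+\kappa^{-1}(I-P)(y-w).$$

**Iterative step.** For $k=1,\dots,n$, set

$$\begin{cases}y_k=\dfrac{5z_k+\sum_{j<k}jq_{k-j}(y_j-v_j)}{5+W_k},\\[2mm] v_k=By_k+\varepsilon(z_k-a),\\[1mm] z_{k+1}=z_k-\dfrac{ck}{10}v_k.\end{cases}$$

---

Each iteration evaluates every $T_i$ once. The sum defining $y_k$ is a combination of $J+1$ geometrically discounted running sums, so $O(\log n)$ stored vectors of $X$ suffice. The parameters $w,a,\varepsilon$ are needed only in Section 3.3.

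**Lemma 3.1.** *Let $|z|=1$, $Q=\sum_lq_lz^l$, $h=1-Q$ and $\kappa\ge\kappa_J$. For all $\xi,s,u\in\mathbb C$,*

$$\operatorname{Re}\Big[h\Big(\frac{|\xi|^2}t+|s|^2-\bar\xi s+\kappa|u|^2\Big)\Big]+|s+u|^2\operatorname{Re}Q\ \ge\ c|s+u|^2.$$

*Proof.* Put $d=|1-z|\le2$. We have

$$h=\frac1{nJ}+\sum_{j=0}^J\nu_j\frac{1-z}{1-(1-r_j)z}.$$

The $j$th fraction has modulus at most $d/r_j$, so $|h|\le1/(nJ)+2d$. Its real part is $(1-r_j/2)d^2/|1-(1-r_j)z|^2$, which is nonnegative and is at least $1/8$ when $r_j\le d$. Since $\nu_j\ge r_j/J$ and $\sum_{r_j\le d}r_j\ge d-1/n$, we get

$$x:=\operatorname{Re}h\ge\frac{d+7/n}{8J},\qquad\text{and hence}\qquad|h|\le16Jx.$$

Also, $|Q|\le1$ gives $|h|^2\le2x$ and $x\le2$. Thus $e:=t|h|^2/(4x)$ satisfies $e\le t/2$ and $e\le64tJ^2x$.

Put $b=s+u$. Minimizing over $\xi$ bounds the left side of the assertion below by

$$(x-e)|s|^2+\kappa x|u|^2+(1-x)|b|^2.$$

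We have $\big||s|^2-|b|^2\big|\le\frac c2|b|^2+\frac4c|u|^2$ and $|x-e|\le\min\{2,(1+64tJ^2)x\}$. The last display is therefore at least $(1-e-c)|b|^2+(\kappa-\kappa_J)x|u|^2\ge c|b|^2$. □

**Lemma 3.2.** *If $Bp+\varepsilon(p-a)=0$, then Algorithm 1 satisfies*

$$\sum_{k=1}^nk\Big(\langle By_k-Bp,y_k-p\rangle+4\varepsilon\|z_k-p\|^2\Big)\le\frac{25}c\|z_1-p\|^2.$$

*Proof.* Define

$$\xi_k=\nabla f(y_k)-\nabla f(p),\qquad s_k=Ay_k-Ap,\qquad u_k=\kappa^{-1}(I-P)(y_k-p),$$

and put $b_k=s_k+u_k=By_k-Bp$. Then $v_k=b_k+\varepsilon(z_k-p)$.

Let $M$ be the $n\times n$ matrix with $M_{kk}=k(4+W_k)$ and $M_{kj}=-kjq_{k-j}$ for $j\ne k$. Its row sums are $4k$. By (3.1),

$$W_k\ge\sum_lq_l(k-l)\ge k-2,\qquad\sum_{j>k}jq_{j-k}\le k+2.$$

Hence the column sums are nonnegative and $M_{kk}\ge k^2$.

Apply Lemma 2.2 to the two sets in Lemma 2.1(i), and add the identities $\langle u_k,y_j-p\rangle=\kappa\langle u_k,u_j\rangle$ with weights $M_{kj}$. This gives

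$$\sum_{k,j}M_{kj}\langle b_k,y_j-p\rangle\ge\sum_{k,j}M_{kj}\Psi_{kj},\qquad\Psi_{kj}=\frac{\langle\xi_k,\xi_j\rangle}t+\langle s_k-\xi_k,s_j\rangle+\kappa\langle u_k,u_j\rangle.$$

Since $\Psi_{kk}\ge0$, the right side is at least $\sum_{k,j}kj(\delta_{kj}-q_{k-j})\Psi_{kj}$. Now apply Lemma 3.1 to the coordinates, in an orthonormal basis, of the polynomials $\sum_kk\xi_kz^k$, $\sum_kks_kz^k$ and $\sum_kku_kz^k$. Integration over the unit circle yields

$$\sum_{k,j}M_{kj}\langle b_k,y_j-p\rangle+\sum_{k,j}kjq_{k-j}\langle b_k,b_j\rangle\ge cS_b,\qquad S_b:=\sum_kk^2\|b_k\|^2. \tag{3.2}$$

The definition of $y_k$ can be written as

$$\sum_jM_{kj}(y_j-p)+k(y_k-p)=5k(z_k-p)-\sum_jkjq_{k-j}v_j.$$

Take the inner product with $b_k$, sum over $k$ and use (3.2). Convolution with $q$ has norm at most one. With $S_z=\sum_kk^2\|z_k-p\|^2$, we obtain

$$\sum_kk\langle b_k,y_k-p\rangle+cS_b\le5\sum_kk\langle b_k,z_k-p\rangle+\varepsilon\sqrt{S_bS_z}. \tag{3.3}$$

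Expanding $\|z_{k+1}-p\|^2$ and summing gives

$$5\sum_kk\langle b_k,z_k-p\rangle+5\varepsilon\sum_kk\|z_k-p\|^2\le\frac{25}c\|z_1-p\|^2+\frac c2S_b+\frac c2\varepsilon^2S_z. \tag{3.4}$$

Add (3.3) and (3.4), and use $\varepsilon\sqrt{S_bS_z}\le\frac c2S_b+\frac{\varepsilon^2}{2c}S_z$. The terms in $S_b$ cancel. Since $\varepsilon n\le c$, those in $S_z$ total at most $\varepsilon^2S_z/c\le\varepsilon\sum_kk\|z_k-p\|^2$. □

**Theorem 3.1.** *Assume $\Omega\ne\emptyset$ and let $R=\operatorname{dist}(x_0,\Omega)$. Run Algorithm 1 with $z_1=x_0$, $w=0$, $\varepsilon=0$ and $\kappa=\kappa_J$. Put*

$$\hat x=\sum_{k=1}^n\frac{2k}{n(n+1)}Ty_k,\qquad x=P\hat x,\qquad E=\frac{50R^2}{cn^2}.$$

*Then*

$$\sum_i\frac{\gamma_i\mu_i}\gamma\big(\varphi_i(\hat x_i)-\min\varphi_i\big)\le E,\qquad\|\hat x-x\|\le2\sqrt{\kappa_JE},\qquad\operatorname{res}(x)\le5\sqrt{\kappa_JE}.$$

*In particular, a budget $N\ge2$ suffices for $\operatorname{res}(x)\le KR\,\ell(N)/N$.*

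*Proof.* Let $p$ be the point of $\Omega$ nearest to $x_0$. Then $Bp=0$ and $p$ minimizes $\varphi$ on $X$. Lemmas 3.2 and 2.1(iii) give

$$\sum_k\frac{2k}{n(n+1)}\Big(\varphi(Ty_k)-\varphi(p)+2c\|Ay_k\|^2+\frac{\|(I-P)y_k\|^2}{\kappa}\Big)\le E.$$

By convexity, $\varphi(\hat x)-\varphi(p)\le E$ and $\|(I-P)\hat x\|\le\sqrt{\kappa E}+\sqrt{E/(2c)}\le2\sqrt{\kappa E}$.

Lemma 2.1(iii), with both points equal to $\hat x$, gives $2c\|A\hat x\|^2\le E$. Hence $\|Ax\|\le\|A\hat x\|+2\|\hat x-x\|\le5\sqrt{\kappa E}$.

For the last assertion, take the largest $n=2^J$ with $mn\le N$, or return $x_0$ if $N<4m$. □

### 3.2. The logarithm is necessary

We regard complex Euclidean spaces as real Hilbert spaces. Complex inner products are linear in the first argument. Rescaling $f_i$ and $g_i$ allows us to take $\mu_i=1$.

**Lemma 3.3.** *Let $0<a<1$ and $b\in\mathbb C$ satisfy*

$$0<\operatorname{Re}b\le\tfrac12,\qquad(\operatorname{Im}b)^2\le\tfrac t4\min\{a,t/2\}\operatorname{Re}b. \tag{3.5}$$

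*On $\mathbb C^2$ there are a complex-linear forward-backward operator $S_1$, whose smooth part has a $t$-Lipschitz gradient, an orthogonal projection $S_2$, and a basis $e=(1,0)$, $e'=(1,\tan\phi)$ such that*

$$S_1e=(1-a)(1-b)e',\qquad S_1e'=(1-a)e',\qquad S_2e=S_2e'=e, \tag{3.6}$$

$$\|x-S_1x\|^2+\|x-S_2x\|^2\ge\tfrac12(\operatorname{Re}b)\|x\|^2\qquad(x\in\mathbb C^2). \tag{3.7}$$

*Proof.* Choose $\phi\in(0,\pi/4]$ with $\sin^2\phi=\operatorname{Re}b$. Put $r=(\cos\phi,\sin\phi)$, $r^\perp=(-\sin\phi,\cos\phi)$ and

$$a_0=\min\{a,t/2\},\qquad\nu=\frac{-i\operatorname{Im}b}{\sin\phi\cos\phi},\qquad v=a_0r+(1-a_0)\bar\nu r^\perp.$$

By (3.5), $|\nu|^2\le ta_0/2$. Hence the gradient of $f_1(x)=|\langle x,v\rangle|^2/(2a_0)$ has Lipschitz constant $\|v\|^2/a_0\le t$.

Let $g_1(x)=\frac{a-a_0}{2(1-a)}\|x\|^2$ on $\mathbb Cr$, and $g_1=+\infty$ elsewhere. Its proximity operator is $(1-a)/(1-a_0)$ times the projection onto $\mathbb Cr$. Since $\nabla f_1$ is Hermitian and sends $r$ to $v$, the resulting forward-backward operator is

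$$S_1x=(1-a)\big(\langle x,r\rangle-\nu\langle x,r^\perp\rangle\big)r.$$

Let $S_2$ be the projection onto $\mathbb Ce$. Substitution gives (3.6). The left side of (3.7) is at least the sum of the squared distances from $x$ to $\mathbb Cr$ and $\mathbb Ce$. This sum is at least $(1-\cos\phi)\|x\|^2\ge\frac12\sin^2\phi\,\|x\|^2$. □

**Lemma 3.4.** *Let $N\ge1$, $R>0$ and $0<\delta\le\frac12$. There is a finite-dimensional $H$ with the following property. For every fixed point algorithm with budget $N$ started at $x_0=0$, there is an instance of (1.1) with $\Omega=\{p\}$ and $\|p\|=R$ such that*

$$\operatorname{res}(y)\ge K^{-1}\delta\,\ell(1/\delta)\|y-p\|\qquad(y\in H), \tag{3.8}$$

*and the output $x$ satisfies $\|x-p\|\ge\frac12(1-\delta)^{2N}R$ with probability at least $3/4$. In this instance $T_1$ is affine and $T_2=\dots=T_m$ is the projection onto an affine subspace.*

*Proof.* **Step 1: a holomorphic family.** Put $z_0=1-\delta$, $\tau=\sqrt t$ and

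$$a(z)=\frac{(z-z_0)(1-z_0z)}{8z},\qquad\chi(z)=4+\tau\operatorname{Log}\Big(1+\frac\tau{1-z_0z}\Big),\qquad b(z)=\frac{a(z)\chi(z)^2}{80}.$$

The functions $a$ and $b$ are holomorphic near the closed unit disc except for simple poles at $0$. Both vanish at $z_0$.

Let $|z|=1$ and $s=|1-z_0z|\in[\delta,2)$. Then $a=s^2/8$. Since $\operatorname{Re}(1-z_0z)>0$,

$$\operatorname{Re}\chi\ge4+\frac\tau2\log\Big(1+\frac t{s^2}\Big),\qquad|\operatorname{Im}\chi|\le\tau\min\Big\{\frac\pi2,\frac\tau s\Big\},\qquad|\chi|\le4+\frac ts.$$

In particular, $|b|\le100/640$ and $(\operatorname{Im}\chi)^2\le\frac12(\operatorname{Re}\chi)^2$. It follows that $\operatorname{Re}b\ge a(\operatorname{Re}\chi)^2/160$ and

$$(\operatorname{Im}b)^2\le\frac{a(\operatorname{Im}\chi)^2}{10}\operatorname{Re}b\le\frac t{10}\min\Big\{\frac{\pi^2a}4,\frac t8\Big\}\operatorname{Re}b.$$

So (3.5) holds on the whole circle.

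The function $s\mapsto s\big(4+\frac\tau2\log(1+t/s^2)\big)$ has derivative at least $4-\tau>0$. At $s=\delta$ it is at least $\delta(4+\tau\log(\tau/\delta))\ge\delta\,\ell(1/\delta)$. Therefore

$$\operatorname{Re}b(z)\ge\frac{\delta^2\ell(1/\delta)^2}{1280}\qquad(|z|=1). \tag{3.9}$$

**Step 2: a polynomial inequality.** Let $\psi$ range over the complex polynomials in two variables of total degree at most $2N$. The functions $z^{2N}\psi(a(z),b(z))$ form a finite-dimensional space and are holomorphic near the closed disc. By Poisson's formula and Carathéodory's theorem, evaluation at $z_0$ on this space is a convex combination of evaluations on a finite subset $\mathcal Z$ of the circle. Call the weights $\pi_z$. By the Cauchy–Schwarz inequality,

$$\sum_{z\in\mathcal Z}\pi_z|\psi(a(z),b(z))|^2\ge z_0^{4N}|\psi(0,0)|^2. \tag{3.10}$$

**Step 3: the instance.** Let $H=\bigoplus_{z\in\mathcal Z}\mathbb C^2\otimes\mathbb C^D$, with $D$ to be chosen, and fix a unit vector $u\in\mathbb C^D$. In block $z$, apply Lemma 3.3 with $a(z),b(z)$. Let $\mathcal S_i=\bigoplus_zS_i(z)\otimes I$. For polynomials $\psi_1,\psi_2$, write

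$$V(\psi_1,\psi_2)=\Big(R\sqrt{\pi_z}\,\big(\psi_1(a(z),b(z))e+\psi_2(a(z),b(z))e'(z)\big)\otimes u\Big)_{z\in\mathcal Z}.$$

Set $p=-V(1,0)$ and $T_iy=p+\mathcal S_i(y-p)$ for $i=1,2$, and let $T_i=T_2$ for $i>2$. These are forward-backward operators of the required kind, and $\|p\|=R$. Inequalities (3.7) and (3.9) give (3.8) and $\Omega=\{p\}$.

Let $\mathcal K_k$ be the space of all $V(\psi_1,\psi_2)$ with $\deg\psi_i\le2k$ and $(\psi_1+\psi_2)(0,0)=0$. By (3.6), each $\mathcal S_i$ raises the degrees by at most two and preserves $(\psi_1+\psi_2)(0,0)$. It also leaves invariant every space $\mathcal W=\bigoplus_z\mathbb C^2\otimes Z_z$, where the $Z_z$ are complex subspaces of $\mathbb C^D$. Hence

$$y\in\mathcal K_k+\mathcal W\quad\Longrightarrow\quad y-T_iy\in\mathcal K_{k+1}+\mathcal W. \tag{3.11}$$

**Step 4: a hidden rotation.** Give the algorithm the operators $OT_iO^{-1}$, where $O$ is a uniformly random real orthogonal transformation of $H$. Fix the algorithm's random seed. We reveal $O$ on a growing real subspace $Y$, initially $\{0\}$. Conditionally on everything revealed, $O$ stays uniform among the orthogonal maps with the known restriction to $Y$.

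Suppose the algorithm queries $y$. If the component of $y$ orthogonal to $OY$ is nonzero, its preimage has a uniformly random direction in $Y^\perp$. Generate this direction by projecting a fresh standard Gaussian vector of $H$ onto $Y^\perp$, and adjoin it to $Y$. Now $y'=O^{-1}y\in Y$. Next adjoin $y'-T_iy'$ to $Y$ and reveal $O$ on it. This determines the answer to the query. Treat the output $x$ as a final, unanswered query.

This process uses at most $N+1$ independent Gaussian vectors, which we may draw in advance. In block $z$, each of them has two components in $\mathbb C^D$. Let $Z_z$ be the complex span of these $2(N+1)$ components. By (3.11) and induction, $O^{-1}x\in\mathcal K_N+\mathcal W$.

The projection of $u$ onto $Z_z$ has expected squared norm at most $2(N+1)/D$. For large $D$, Markov's inequality shows that $\operatorname{dist}(u,Z_z)\ge\frac12$ for all $z\in\mathcal Z$ with probability at least $3/4$. On this event, project $O^{-1}x-p$ onto $\mathcal W^\perp$ and keep the first coordinate of each $\mathbb C^2$. This gives

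$$\|x-Op\|^2\ge\frac{R^2}4\sum_z\pi_z|\psi(a(z),b(z))|^2$$

for some $\psi$ of degree at most $2N$ with $\psi(0,0)=1$. By (3.10), $\|x-Op\|\ge\frac12z_0^{2N}R$. Fubini's theorem provides one $O$ for which this holds with probability at least $3/4$ over the seed. The instance rotated by this $O$ proves the lemma. □

**Theorem 3.2.** *Let $N\ge2$ and $R>0$. There is a finite-dimensional $H$ on which every fixed point algorithm with budget $N$ has an instance of (1.1) with $\Omega\ne\emptyset$ and $\operatorname{dist}(x_0,\Omega)=R$ such that, with probability at least $3/4$, its output $x$ satisfies*

$$\operatorname{res}(x)\ge\frac{R\,\ell(N)}{KN}\qquad\text{and}\qquad\|x-\Phi x\|\ge\frac{R\,\ell(N)^2}{KN^2}.$$

*Proof.* Take $\delta=1/N$ in Lemma 3.4. Then $\|x-p\|\ge R/32$ with probability at least $3/4$. The first bound follows from (3.8), and the second from (3.8) and (2.2). □

**Remark 3.1.** Suppose that $\Omega\neq\emptyset$ and that gradients and proximity operators are available separately. FISTA applied to $\varphi(y)+\frac12\|(I-P)y\|^2$ on $X$ then gives $\operatorname{res}(Py)=O(R/N)$, by the last estimates in the proof of Theorem 3.1. Theorem 3.2 shows that no algorithm using only the operators $T_i$ can reproduce this rate.

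### 3.3. Problems without a common minimizer

We now attain the second bound of Theorem 3.2 assuming only $F(\Phi)\ne\emptyset$. The first step is to solve weakly coupled equations.

**Lemma 3.5.** *Let $0<\varepsilon\le1$, $2^J\ge15/\sqrt{c\varepsilon}$, $\kappa'\ge\kappa_J$ and $w\in X$. Let $y^*$ be the zero of*

$$Gy=Ay+(I-P)(y-w)/\kappa'+\varepsilon(y-w).$$

*From any $y_0$, at most $K/\sqrt\varepsilon$ evaluations produce $y$ with $\|Gy\|\le\varepsilon\|y_0-y^*\|/48$.*

*Proof.* For $\lambda\ge1$, a value of $(I+\lambda G)^{-1}$ is the zero $p$ of $B+\varepsilon'(\cdot-a)$. Here $B$ has parameter $\kappa'$, $\varepsilon'=\varepsilon+1/\lambda\le2$, and $a$ is a known vector. Let $n$ be the least power of two with $n^2\ge50/(c\varepsilon')$. Then $4\le n\le15/\sqrt{c\varepsilon'}\le\min\{2^J,K\sqrt\lambda\}$.

If $\varepsilon'n\le c$, run Algorithm 1 with this $n$. Since $B$ is monotone, Lemma 3.2 shows that $\sum_k\frac{2k}{n(n+1)}z_k$ lies within $\frac12\|z_1-p\|$ of $p$.

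Otherwise $\varepsilon'>c^3/225$. The operator $B+\varepsilon'(\cdot-a)$ is $\varepsilon'$-strongly monotone and $5$-Lipschitz, so $K$ forward steps of size $\varepsilon'/25$ halve the distance to $p$.

Now apply Lemma 2.3 with $\psi=0$, $L=4$ and the least $k\geq 0$ such that $4^k\ge48K_L/\varepsilon$. □

For $\lambda=4^j$, put $\kappa=\max\{4m,\kappa_{2j}\}\le K\ell(\lambda)^2$. Call $\lambda$ *large* if $\lambda\ge\max\{\kappa^2,225/c\}$. This holds whenever $\lambda$ exceeds a constant $K$. For large $\lambda$, define

$$\Gamma=\kappa I+\frac\lambda{\kappa+1}P,\qquad\frac1\varepsilon=\kappa+\frac\lambda{\kappa+1}\in\Big[\sqrt\lambda,\frac{2\lambda}\kappa\Big].$$

Since $\Gamma^{-1}=\varepsilon I+(1/\kappa-\varepsilon)(I-P)$, Lemma 3.5 applies to $Gy=Ay+\Gamma^{-1}(y-w)$ with $J=2j$.

---

**Algorithm 2:** A routine for the resolvent of the sweep.

**Initial step.** Choose a large $\lambda=4^j$, an anchor $a\in H$ and a pair $(x,s)\in H\times X$.

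**Iterative step.** Put $w=\frac{\kappa x+a}{\kappa+1}+\kappa s-\Lambda s$ and $y_0=x-\Lambda s$. Obtain $y$ from Lemma 3.5 for $Gy=Ay+\Gamma^{-1}(y-w)$. Set

$$\begin{cases}\tilde s=Ay,\qquad\tilde x=P\big(y+\Lambda s+\kappa(\tilde s-s)\big),\\ v=\big(\lambda P\tilde s+\tilde x-a,\ \ y+\Lambda\tilde s-\tilde x\big),\\ (x^+,s^+)=(x,s)-v/\kappa.\end{cases}$$

---

**Lemma 3.6.** *Let $|(x,s)|^2=\|x\|^2/\lambda+\|s\|^2$, $p=(I+\lambda C)^{-1}a$ and $\zeta=(p,\sigma(p))$. One step of Algorithm 2 uses at most $K\sqrt{\lambda/\kappa}$ evaluations and satisfies*

$$|(x^+,s^+)-\zeta|^2\le(1-c/\kappa)\,|(x,s)-\zeta|^2.$$

*Proof.* The cost follows from Lemma 3.5. In the inner product associated with $|\cdot|$, the operator

$$\mathcal M(x,s)=\big(\lambda Ps+x-a,\ (A^{-1}+\Lambda)s-x\big)$$

is $c$-strongly monotone, since its cross terms cancel. Write $\omega=(x,s)$ and $\tilde\omega=(\tilde x,\tilde s)$. Then $0\in\mathcal M\zeta$ and $v\in\mathcal M\tilde\omega$.

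Applying $P$ and $I-P$ to $\Gamma Gy=y-w+\Gamma\tilde s$ gives

$$e:=\frac v\kappa+\tilde\omega-\omega=\Big(\frac{\kappa+1}{\kappa\varepsilon}PGy,\ \ \frac{\Lambda(\tilde s-s)}\kappa+(I-P)Gy\Big), \tag{3.12}$$

$$y-y_0=(\tilde x-x)-\kappa(\tilde s-s)+\kappa(I-P)Gy. \tag{3.13}$$

Let $d=\|y_0-y^*\|$. Since $G$ is $\varepsilon$-strongly monotone, $\|y-y^*\|\le d/48$. Using (3.13), $\kappa\le\sqrt\lambda$ and $\kappa\varepsilon\le1$, we get $d\le d/24+2\sqrt\lambda\,|\tilde\omega-\omega|$. Thus $d\le4\sqrt\lambda\,|\tilde\omega-\omega|$.

Since $\|\Lambda\|\le\kappa/4$ and $\varepsilon\le1/\sqrt\lambda$, (3.12) now yields

$$|e|\le\frac{d}{16\sqrt\lambda}+\frac14|\tilde\omega-\omega|\le\frac12|\tilde\omega-\omega|.$$

This is the relative error condition of [14]. Expanding the square, we conclude that

$$\begin{aligned}|\omega-v/\kappa-\zeta|^2&=|\omega-\zeta|^2-\frac2\kappa\langle v,\tilde\omega-\zeta\rangle+|e|^2-|\tilde\omega-\omega|^2\\&\le|\omega-\zeta|^2-\frac{2c}\kappa|\tilde\omega-\zeta|^2-\frac34|\tilde\omega-\omega|^2\\&\le\Big(1-\frac c\kappa\Big)|\omega-\zeta|^2.\qquad\square\end{aligned}$$

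**Theorem 3.3.** *Assume $F(\Phi)\ne\emptyset$. Let $x^*$ be the fixed point nearest to $x_0$, and let $R=\|x_0-x^*\|$. There are deterministic fixed point algorithms with budgets $N\ge2$ whose outputs $x_N$ satisfy*

$$\|x_N-\Phi x_N\|\le\frac{KR\,\ell(N)^2}{N^2},\qquad\|x_N-x^*\|\le KR,$$

*and $x_N\to x^*$ strongly as $N\to\infty$.*

*Proof.* By (2.1), we may use Lemma 2.3 with $G=C$ and $\psi=\sqrt c\,\sigma$. After rescaling the second variable, its norms differ from those of Lemma 3.6 by a factor of at most $1/\sqrt c$.

For large $\lambda=4^j$, at most $K\kappa$ steps of Algorithm 2 therefore form the required routine. Their total cost is at most $K\sqrt{\kappa\lambda}\le K\ell(4^j)2^j$. The remaining values of $\lambda$ are bounded by $K$. For these, take $K$ forward steps for the strongly monotone Lipschitz operator $I+\lambda C-a$, and then evaluate the Lipschitz map $\sigma$.

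Lemma 2.3 now gives $\|x-x^*\|+4^k\|Cx\|\le\eta_k$ at cost at most $K\ell(4^k)2^k$, where $\eta_k\le KR$ and $\eta_k\to0$. Take the largest $k$ for which this cost bound is at most $N$, or return $x_0$ if there is none. In the first case $2^k\ge N/(K\ell(N))$, and in the second $N\le K$. All three assertions follow. □

## 4. APPLICATIONS TO CONVEX MINIMIZATION PROBLEMS

We first consider consistent problems that satisfy the global error bound

$$\operatorname{dist}(y,\Omega)\le\varrho\operatorname{res}(y)\qquad(y\in H). \tag{4.1}$$

**Theorem 4.1.** *Let $\varrho$ be known and larger than a constant $K$, and let $0<\epsilon\le\frac14$. Consider the least budget that guarantees $\operatorname{dist}(x,\Omega)\le\epsilon\operatorname{dist}(x_0,\Omega)$ with probability at least $1/2$ on all instances satisfying (4.1), in all dimensions. Up to factors $K$, this budget equals*

$$\varrho\,\ell(\varrho)\log(1/\epsilon).$$

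*The upper bound is attained deterministically by restarting Algorithm 1.*

*Proof.* By Theorem 3.1 and (4.1), a run with budget $N$ multiplies the distance to $\Omega$ by at most $K\varrho\,\ell(N)/N$. This factor is at most $\frac12$ when $N$ is a sufficiently large constant multiple of $\varrho\,\ell(\varrho)$. Restarting gives the upper bound.

For the lower bound, apply Lemma 3.4 with $\delta=2K_0/(\varrho\,\ell(\varrho))$, where $K_0$ is the constant in (3.8). For large $\varrho$ we have $1/\delta\ge\sqrt\varrho\ge2$. Thus $\ell(1/\delta)\ge\ell(\varrho)/2$, and (4.1) holds. Success with probability $1/2$ requires

$$\epsilon\ge\tfrac12(1-\delta)^{2N}\ge\tfrac12\,16^{-\delta N},$$

which gives $N\ge\log(1/\epsilon)/(2\delta\log16)$. □

The image restoration model of [1] has $H$ finite-dimensional, $m=2$ and

$$\varphi_i(x)=\|\mathscr A_ix-v_i\|_2^2+\lambda_i\|\mathscr Wx\|_1,\qquad i=1,2. \tag{4.2}$$

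Here $\mathscr A_i$ is a blurring operator, $v_i$ is an observed image, $\lambda_i>0$, and $\mathscr W$ is an invertible transform. Two such problems need not have a common minimizer. The next result needs no consistency assumption.

**Corollary 4.1.** *For (4.2) with $t\le1$, the sweep has a fixed point for all data. Hence the conclusions of Theorem 3.3 always hold.*

*Proof.* The inequality of Lemma 2.1(iii), applied to the $i$th problem with $p=0$, gives

$$d_i(y):=\|y\|^2-\|T_iy\|^2\ge2\mu_i\big(\varphi_i(T_iy)-\varphi_i(0)\big).$$

So $d_i$ is bounded below. It also tends to $+\infty$ as $\|y\|\to\infty$. This is clear along sequences on which $T_iy$ is bounded, and it follows from the coercivity of $\varphi_i$ along those on which $\|T_iy\|\to\infty$.

Since $\|U_iy\|^2\le\|y\|^2-\gamma_id_i(y)$, we have $\|\Phi y\|\le\|y\|$ outside some ball. Thus $\Phi$ maps a sufficiently large closed ball into itself, and Brouwer's theorem applies. □

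Finally, we show that the inertia $\theta_n=n/(n+1)$ cannot in general be kept indefinitely in (1.2). We use Perron's theorem [19, Chapter 8] in the following form. Suppose that the coefficients of $u_{n+1}=a_nu_n+b_nu_{n-1}$ converge, that $b_n\ne0$, and that the limiting characteristic roots have distinct moduli. Then each root is the limit of $u_{n+1}/u_n$ for some solution.

**Proposition 4.1.** *Let $\alpha,\beta\in[0,1)$, $t\in(0,2)$ and $0<\theta_n\to1$. There are two problems (1.1) on $\mathbb R^4$ with a unique common minimizer, and points $x_0,x_1$, for which (1.2) is unbounded.*

*Proof.* Apply Lemma 3.3 with a small $a>0$ and $b=a(1+i\sqrt t/2)$. Put $\gamma_1=1-\beta$ and $\gamma_2=1-\alpha$. In the basis $e,e'$,

$$\Phi=\begin{pmatrix}1&\gamma_2\\0&1-\gamma_2\end{pmatrix}\begin{pmatrix}1-\gamma_1&0\\\gamma_1(1-a)(1-b)&1-\gamma_1a\end{pmatrix}.$$

At $a=0$ this matrix is column-stochastic and has the simple eigenvalue $1$. Its left eigenvector is $(1,1)$, and its right eigenvector is $(s,1-s)$ with $s>0$. Hence $\Phi$ has an eigenvalue

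$$\lambda=1-\gamma_1(a+sb)+O(a^2)=1-\zeta a+O(a^2),\qquad\zeta\notin\mathbb R.$$

On the corresponding eigenspace, (1.2) reads $u_{n+1}=\lambda((1+\theta_n)u_n-\theta_nu_{n-1})$. The limiting characteristic roots are $1\pm i\sqrt{\zeta a}+O(a)$. For small $a$, one has modulus greater than $1$ and the other has modulus less than $1$. Perron's theorem gives an exponentially growing solution. □

## 5. CONCLUSIONS

For forward-backward operators with fixed step sizes, the optimal dimension-free residual rate for a common minimizer is $(1+\sqrt t\log N)/N$. The optimal rate for the residual of their sweep is the square of this quantity, and it is attained whenever the sweep has a fixed point. The lower bounds do not cover algorithms that vary the step sizes between evaluations, and we leave that model open. The constants have not been optimized, and we make no claim about numerical performance.
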